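\documentclass[10pt,a4paper]{article}
\usepackage[a4paper]{geometry}
\usepackage{amssymb,amsmath,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newcommand{\tr}{\mathrm{tr}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\title{Random banded Hessenberg matrices with real spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study banded Hessenberg matrices with ones on the superdiagonal and independent bounded real entries, identically distributed along each of the other diagonals. We ask when their eigenvalues are almost surely real for every size. For four diagonals we give a necessary and sufficient condition, consisting of three explicit inequalities in the endpoints of the supports. If it fails, and the lowest diagonal has a finite negative moment, then a positive proportion of the eigenvalues stays away from the real line. For five or more diagonals, no finite system of polynomial inequalities in the endpoints gives the answer. We prove this by computing the asymptotic critical disorder in a family of pentadiagonal matrices. The result is discontinuous on a dense set of parameters.
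\end{abstract}

\section{Introduction}

Polynomials generated by a three-term recurrence with real coefficients have real zeros as soon as one of the coefficients stays positive. The longer recurrences that arise in Hermite-Pad\'e approximation have no such rule. Their solutions are characteristic polynomials of banded Hessenberg matrices, and these matrices are in general not diagonally similar to symmetric ones.

Two situations have been studied in detail. The first is that of constant coefficients. Shapiro and \v{S}tampach \cite{SS} related the reality of the spectra of banded Toeplitz matrices to curves on which the symbol is real. See also \cite{TZ,Ndi} for four-term and five-term recurrences, and \cite{Gia,BH} for later work on Toeplitz and block Toeplitz matrices. The second is that of totally nonnegative matrices, where the theory of Gantmacher and Krein gives sufficient conditions for variable coefficients \cite{BFM1,BFM2}.

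The subject of this paper is the random model of L\'opez-Garc\'ia and Prokhorov \cite{LP}. Fix $p\ge1$ and probability measures $\mu_0,\dots,\mu_p$ with compact supports $S_0,\dots,S_p$. Let $a_j^{(k)}$, $j\ge1$, $0\le k\le p$, be independent, with $a_j^{(k)}$ distributed according to $\mu_k$, and put
\begin{equation}\label{Hn}
H_{n}=\begin{pmatrix}
a_{1}^{(0)} & 1 & & & 0 \\
\vdots & \ddots & \ddots \\
a_{1}^{(p)} & & \ddots & \ddots & \\
 & \ddots & & \ddots & 1 \\
0 &  & a_{n-p}^{(p)} & \cdots & a_{n}^{(0)}
\end{pmatrix}.
\end{equation}
Let $\sigma_n$ be the normalized eigenvalue counting measure of $H_n$. It is shown in \cite{LP} that the moments of $\E\sigma_n$ converge. Weak convergence is deduced there under the following hypothesis.
\begin{itemize}
\item[(R)] Almost surely, all eigenvalues of $H_n$ are real for every $n$.
\end{itemize}

We ask which distributions satisfy (R). The characteristic polynomials of $H_1,\dots,H_{p+1}$ show that the entries must be real, so \emph{we assume throughout that $S_k\subset\R$ for all $k$}. For $p=1$ the answer is $S_1\subset[0,\infty)$. For $p\ge2$ the independence of the diagonals is a severe constraint, because every entry may appear next to every other.

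Our first result settles the case $p=2$. Write $[a_-,a_+]$, $[b_-,b_+]$, $[c_-,c_+]$ for the convex hulls of $S_0,S_1,S_2$. If $b>0$ and $b^3\ge27c^2$, the function
\[
w\longmapsto w+\frac bw+\frac c{w^2}
\]
has only real critical points, namely the nonzero roots of $w^3-bw-2c$. Counting multiplicities, one of them is positive if $c\ge0$, and two are positive if $c<0$. Let $E(b,c)$ be the value of the function at the largest critical point. Let $F(b,c)$ be its value at the other positive critical point if $c<0$, and put $F(b,c)=+\infty$ if $c\ge0$. Then $0<E\le F$.

\begin{theorem}\label{thm:four}
Let $p=2$ and $\mu_2\ne\delta_0$. Then {\rm(R)} holds if and only if
\begin{align}
b_-^3&\ge27\max\{c_-^2,c_+^2\},\label{c1}\\
a_+-a_-&\le F(b_-,c_-)-E(b_+,c_+),\label{c2}\\
a_+-a_-&\le F(b_-,-c_+)-E(b_+,-c_-).\label{c3}
\end{align}
In that case, almost surely, the eigenvalues of $H_n$ are simple, strictly interlace those of $H_{n-1}$, and lie between
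\[
x_-:=a_--E(b_+,-c_-)\qquad\text{and}\qquad x_+:=a_++E(b_+,c_+).
\]
\end{theorem}

Inequality \eqref{c1} is the condition for Toeplitz matrices \cite[Section 4]{SS}. The other two measure the effect of disorder. For example, suppose that the first two diagonals are constant, equal to $a$ and $b$, and that the lowest one is $\pm c$ with random signs. The finite values of $E$ and $F$ are roots of $4cy^3+b^2y^2-18bcy-4b^3-27c^2$. From this one finds that (R) holds if and only if
\[
b^3\ge54c^2,
\]
whereas either sign alone requires only $b^3\ge27c^2$.

When $S_2$ lies on one side of the origin, reality of the spectrum under \eqref{c1}--\eqref{c3} can also be obtained from the theorem of Adm and Garloff \cite{AG} on intervals of totally nonnegative matrices. When $S_2$ contains both signs, the matrices $\pm H_n$ in general cannot be made totally nonnegative by a shift and a diagonal similarity. We know of no earlier necessary and sufficient condition for $p\ge2$ that allows the entries to vary along the diagonals.

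Like Kharitonov's theorem on interval polynomials \cite{Kha}, Theorem~\ref{thm:four} reduces infinitely many conditions to finitely many inequalities in the endpoints. Our second result shows that this stops at $p=3$. For $0<\theta<\pi$ and $\eta,\epsilon>0$, consider
\begin{equation}\label{family}
S_0=[-\epsilon,\epsilon],\quad S_1=\{2+\kappa^2+\eta\},\quad S_2=\{-2\kappa\},\quad S_3=\{1\},\qquad\kappa:=2\cos\theta .
\end{equation}
Let $\epsilon_c(\theta,\eta)$ be the supremum of those $\epsilon$ for which (R) holds.

\begin{theorem}\label{thm:five}
There is an open interval $J$ containing $\pi/2$ such that, for $\theta\in J$,
\[
\lim_{\eta\to0+}\frac{\epsilon_c(\theta,\eta)}{\eta}=\Lambda(\theta):=
\begin{cases}
q\sin\dfrac{\pi}{2q}\,\sin\theta, & \text{if }\dfrac{2\theta}{\pi}=\dfrac rq\text{ in lowest terms},\\[1em]
\dfrac\pi2\sin\theta, & \text{if }\dfrac{\theta}{\pi}\text{ is irrational}.
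\end{cases}
\]
\end{theorem}

Thus the region where the spectrum is real has a notch at every rational angle in $J$.

\begin{corollary}\label{cor:semi}
Suppose that each $S_k$ is an interval, possibly a point. The set of endpoints in $\R^{2p+2}$ for which {\rm(R)} holds is semialgebraic if and only if $p\le2$.
\end{corollary}

Kozyakin \cite{Koz} proved a statement of this kind for the stability of switched linear systems, also by means of rational and irrational rotations. For $p\ge3$ we do not obtain a full description of (R).

Finally, the failure of (R) in these theorems is visible in the limit.

\begin{theorem}\label{thm:limit}
Assume that $\int|t|^{-s}\,d\mu_p(t)<\infty$ for some $s>0$. Then $\sigma_n$ has almost surely a non-random weak limit $\nu$, and the following hold.
\begin{itemize}
\item[(i)] If $p=2$, then $\nu(\R)=1$ if and only if \eqref{c1}--\eqref{c3} hold.
\item[(ii)] For the family \eqref{family} with $\epsilon=\lambda\eta$ and fixed $\lambda>\Lambda(\theta)$, we have $\nu(\R)<1$ for all small $\eta$.
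\end{itemize}
\end{theorem}

The existence of $\nu$ is obtained by the usual route through the Thouless formula, as in \cite{GK} for $p=1$. The point of the theorem is (i) and (ii).

The paper is organized as follows. Section~\ref{sec:int} gives a sufficient condition for (R), and Section~\ref{sec:per} gives necessary ones. Theorem~\ref{thm:four} is proved in Section~\ref{sec:four}, together with a consequence for Hermite-Pad\'e approximants. Theorem~\ref{thm:five} and Corollary~\ref{cor:semi} are proved in Section~\ref{sec:five}, and Theorem~\ref{thm:limit} in Section~\ref{sec:rand}.

\section{Interlacing of characteristic polynomials}\label{sec:int}

A matrix of the form \eqref{Hn}, of any order, is called \emph{admissible} if $a_j^{(k)}\in S_k$ for all $j$ and $k$. Having a non-real eigenvalue is an open condition, so (R) holds if and only if every admissible matrix has real spectrum.

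We write $Q_A(z)=\det(zI-A)$. As in \cite{LP}, $A^{[1]}$ and $A_{[1]}$ denote $A$ without its first, respectively last, row and column. For $A$ of order $n\ge2$, define
\[
D_A(z):=\det\big((A-zI)(i+1,j)\big)_{i,j=1}^{n-1}.
\]

\begin{lemma}\label{lem:int}
Let $\Delta$ be an interval containing the real eigenvalues of all admissible matrices. Suppose that $D_A>0$ on $\Delta$ for every admissible $A$. Then every admissible $A$ has real simple eigenvalues, which strictly interlace those of $A^{[1]}$ and those of $A_{[1]}$.
\end{lemma}

\begin{proof}
If we delete the last row and first column of $zI-A$, we get a triangular matrix with $-1$ on the diagonal. Hence the Desnanot--Jacobi identity reads
\[
Q_{A_{[1]}}Q_{A^{[1]}}-Q_A\,Q_B=D_A,\qquad B:=(A_{[1]})^{[1]}.
\]
We argue by induction on $n$. Let $x_1>\dots>x_{n-1}$ be the eigenvalues of $A_{[1]}$. By the induction hypothesis, $Q_B(x_j)$ has the sign $(-1)^{j-1}$. The identity shows that $Q_A(x_j)$ has the sign $(-1)^j$. So the monic polynomial $Q_A$ vanishes in each of the $n$ components of $\R\setminus\{x_1,\dots,x_{n-1}\}$. The same argument applies to $A^{[1]}$.
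\end{proof}

\section{Periodic matrices}\label{sec:per}

For $u=(u_0,\dots,u_p)\in S:=S_0\times\dots\times S_p$, let
\[
T_u(z):=\begin{pmatrix}z-u_0&-u_1&\cdots&-u_p\\1&&&0\\&\ddots&&\vdots\\&&1&0\end{pmatrix},\qquad f_u(w):=w+\sum_{k=0}^p\frac{u_k}{w^k}.
\]
The characteristic polynomial of $T_u(z)$ is $\chi_u(w)=w^p(f_u(w)-z)$. Put $\mathbf r(t)=(t^p,\dots,t,1)^T$. The spectral projector of a simple eigenvalue $w$ is
\begin{equation}\label{proj}
\frac{\mathbf r(w)\,\mathbf l_w}{\chi_u'(w)},\qquad\text{where the row vector $\mathbf l_w$ is given by }\ \mathbf l_w\mathbf r(t)=\frac{\chi_u(t)}{t-w}.
\end{equation}

An \emph{admissible product} is a matrix function $X=T_{u^{(N)}}\cdots T_{u^{(1)}}$ with all $u^{(j)}\in S$. Expansion along the last row gives
\begin{equation}\label{QX}
Q_A(z)=e_1^TX(z)e_1,
\end{equation}
where $A$ is the admissible matrix whose $j$th row contains $u^{(j)}_k$ in column $j-k$, for $k<j$. We denote the spectral radius by $\rho$. Recall that $\log\rho(X(z))$ is subharmonic whenever $X$ is a holomorphic matrix function.

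\begin{definition}
We say that (P) holds if $\log\rho(X(z))$ is harmonic in $\C\setminus\R$ for every admissible product $X$.
\end{definition}

\begin{lemma}\label{lem:RP}
{\rm(R)} implies {\rm(P)}.
\end{lemma}

\begin{proof}
Let $X$ have $N$ factors. As $z\to\infty$ we have $z^{-N}X\to e_1e_1^T$. So $X$ has a simple eigenvalue $\lambda_1\sim z^N$, whose projector tends to $e_1e_1^T$. The matrix $z^{-1}{\wedge^2}T_u$ tends to the map that sends $e_1\wedge e_j$ to $e_1\wedge e_{j+1}$ for $2\le j\le p$ and annihilates the other basis vectors. This map is nilpotent and does not depend on $u$. Hence $\rho(\wedge^2X)=o(|z|^N)$, and all eigenvalues other than $\lambda_1$ tend to zero.

It follows that a monic irreducible factor of $\det(\lambda I-X(z))$ in $\C[z][\lambda]$ that does not have the root $\lambda_1$ is equal to $\lambda$. So the eigenvalues $\lambda_j$ that are not identically zero are the branches of one algebraic function, and they are simple for all but finitely many $z$. For $k>p$,
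\[
e_1^TX^ke_1=\sum_jc_j(z)\lambda_j(z)^k,
\]
where the $c_j$ are also branches of one algebraic function. Since $c_1\to1$, none of them vanishes identically. Therefore the functions $h_k:=k^{-1}\log|e_1^TX^ke_1|$ satisfy $\limsup h_k=\log\rho(X)$ outside a finite set.

By (R) and \eqref{QX}, the $h_k$ are harmonic and locally uniformly bounded in $\C\setminus\R$. They converge near infinity, so they converge in $\C\setminus\R$ to a harmonic function. By continuity of $\rho$, the limit is $\log\rho(X)$.
\end{proof}

Suppose that $x$ is real and that $T_u(x)$ has two simple non-real eigenvalues $w,\bar w$, larger in modulus than all the others. We then say that $x$ is an \emph{inner point} for $u$. Let $\Pi$ be the real spectral projector of the pair $w,\bar w$. We write $\det_\Pi Y$ for the determinant of $\Pi Y\Pi$ on the range of $\Pi$.

\begin{lemma}\label{lem:orient}
Assume {\rm(P)}. If $x$ is an inner point for $u\in S$, then $\det_\Pi X(x)\ge0$ for every admissible product $X$.
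\end{lemma}

\begin{proof}
Suppose that $\det_\Pi X(x)<0$. This persists under a small change of $x$. For $z$ near $x$, write the two eigenvalues as $w_\pm=e^{\tau\pm i\vartheta}$, where $\tau,\vartheta$ are holomorphic and real on $\R$. Let $\Pi_\pm$ be their projectors, and put $\alpha=\tr(\Pi_+X)$.

Since $f_u(w_+(z))=z$, the function $w_+$ is injective. If $\vartheta$ were constant, the Laurent polynomial $t\mapsto f_u(te^{i\vartheta})$ would be real on an interval, although its leading coefficient is not real. So $\vartheta$ is not constant. By \eqref{proj}, $\alpha$ is a rational function of $w_+$. At infinity this function is asymptotic to $w_+^N$, where $N$ is the number of factors of $X$, so $\alpha\not\equiv0$. After moving $x$ slightly, we may assume that $\vartheta':=\vartheta'(x)\ne0$, $\alpha(x)\ne0$ and $d:=\det_\Pi X(x)<0$.

Put $z=x+\xi/m$, and let $m\to\infty$ along a sequence with $e^{im\vartheta(x)}\to1$. Then, locally uniformly in $\xi\in\C$,
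\[
e^{-m\tau(z)}T_u(z)^mX(z)\longrightarrow Y(\xi):=\big(e^{i\vartheta'\xi}\Pi_+(x)+e^{-i\vartheta'\xi}\Pi_-(x)\big)X(x).
\]
The nonzero eigenvalues of $Y(\xi)$ are the roots of
\[
\lambda^2-2|\alpha(x)|\cos(\vartheta'\xi+\varphi)\,\lambda+d,\qquad\varphi=\arg\alpha(x).
\]
Hence $\rho(Y)\ge|d|^{1/2}$, and by (P) the function $\log\rho(Y(\xi))$ is harmonic for $\im\xi>0$. There are points in this half-plane where the cosine is small and purely imaginary. Since $d<0$, both roots have modulus $|d|^{1/2}$ at such a point. By the minimum principle $\rho(Y)$ is constant. This is impossible, because the cosine is unbounded.
\end{proof}

\section{Matrices with four diagonals}\label{sec:four}

In this section $p=2$ and $\mu_2\ne\delta_0$. We write $a_j,b_j,c_j$ for $a_j^{(0)},a_j^{(1)},a_j^{(2)}$. Conjugation by $\operatorname{diag}((-1)^j)$, followed by a change of sign, gives the symmetry
\begin{equation}\label{sym}
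(a_j,b_j,c_j,z)\longmapsto(-a_j,b_j,-c_j,-z).
\end{equation}
It preserves (R) and (P). It interchanges \eqref{c2} with \eqref{c3}, and $x_+$ with $-x_-$.

We record one factorization. Assume \eqref{c1}, and let $w_0$ be the critical point that defines $E:=E(b_+,c_+)$. Then
\begin{equation}\label{edge}
w^3-Ew^2+b_+w+c_+=(w-w_0)^2(w-w_1),\qquad -w_0/2<w_1\le w_0 .
\end{equation}
The lower bound on $w_1$ follows from $b_+=w_0^2+2w_0w_1>0$. The upper bound holds because $w+b_+/w+c_+/w^2$ increases on $(w_0,\infty)$.

\subsection{Necessity}

\begin{lemma}\label{lem:nec}
{\rm(P)} implies \eqref{c1}--\eqref{c3}.
\end{lemma}

\begin{proof}
Take $u=(a,b,c)\in S$ with $c\ne0$. The function $2\log\rho(T_u)-\log\rho(\wedge^2T_u)$ is the logarithm of the ratio of the two largest moduli of eigenvalues. By (P) it is superharmonic in $\C\setminus\R$. It is nonnegative, and positive near infinity, so it is positive throughout $\C\setminus\R$. Thus $T_u(z)$ has a simple dominant eigenvalue $w(z)$, which is holomorphic in $\C\setminus\R$ and near infinity.

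We have $f_u(w(z))=z$ and $w(z)\sim z$, so $w$ maps the upper half-plane into itself. Hence $1/w$ is the Cauchy transform of a probability measure with compact support in $\R$. Let $t$ be the largest point of the support. As $z\downarrow t$, the function $w(z)$ decreases to a limit $w_*\ge0$, and $w_*>0$ because $f_u$ has a pole at $0$. If $f_u'(w_*)\ne0$, the local inverse of $f_u$ continues $1/w$ analytically to a neighborhood of $t$, which is impossible. So $f_u$ has a positive critical point. In the same way it has a negative one. Therefore $w^3-bw-2c$ has three real roots, that is, $b^3\ge27c^2$. This proves \eqref{c1}.

By \eqref{sym} it remains to prove \eqref{c2}. Suppose that it fails. Then $c_-<0$ and $x_+>a_-+F(b_-,c_-)$. Put
\[
u=(a_+,b_+,c_+),\qquad v=(a_-,b_-,c_-).
\]
These are distinct, since $E\le F$. Choose $x=x_+-\delta$ with $\delta>0$ small, so that $x>a_-+F(b_-,c_-)$. We may also assume that $\chi_u$ and $\chi_v$ have no common root. Indeed, such a root is nonzero and solves $f_u=f_v$, and this equation has finitely many solutions.

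By \eqref{edge}, the eigenvalues of $T_u(x)$ solve $(w-w_0)^2(w-w_1)=-\delta w^2$. If $w_1<w_0$, two of them form a conjugate pair near $w_0$, and the third is near $w_1$. If $w_1=w_0$, they leave $w_0$ in the directions $-1$ and $e^{\pm i\pi/3}$. In both cases $x$ is an inner point for $u$. Let $w_2$ be the real eigenvalue.

The function $f_v-a_-$ is negative on the negative axis. On the positive axis it increases to $F(b_-,c_-)$, decreases to $E(b_-,c_-)$, and then increases to infinity. So $T_v(x)$ has just one real eigenvalue $\xi_1$, which is simple and lies beyond the largest critical point. In particular $\xi_1>(b_-/3)^{1/2}\ge|c_-|^{1/3}$. The other two eigenvalues $\xi,\bar\xi$ satisfy $\xi_1|\xi|^2=|c_-|$, so $|\xi|<\xi_1$.

Jacobi's formula for complementary minors gives
\[
{\det}_\Pi T_v(x)^k=|c_-|^k\,\tr\big((I-\Pi)T_v(x)^{-k}\big)=|c_-|^k\big(2\re(C\xi^{-k})+C'\xi_1^{-k}\big).
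\]
By \eqref{proj},
\[
C=-\frac{\chi_u(\xi)\,\chi_v(w_2)}{(\xi-w_2)^2\,\chi_u'(w_2)\,\chi_v'(\xi)}\ne0 .
\]
Since $\xi$ is not real and $|\xi|<\xi_1$, the determinant is negative for infinitely many $k$. This contradicts Lemma~\ref{lem:orient}.
\end{proof}

\subsection{Sufficiency}

We now assume \eqref{c1}--\eqref{c3}. Fix sequences $a_j\in S_0$, $b_j\in S_1$, $c_j\in S_2$, and let $A_n$ be the corresponding matrix of order $n$.

\begin{lemma}\label{lem:loc}
The real eigenvalues of $A_n$ lie in $(x_-,x_+)$.
\end{lemma}

\begin{proof}
Let $x\ge x_+$. Put $Q_n=Q_{A_n}(x)$, with $Q_0=1$ and $Q_n=0$ for $n<0$. Define
\[
R_n:=Q_n-EQ_{n-1}+b_+Q_{n-2}+c_+Q_{n-3}.
\]
Then $R_0=1$, and for $n\ge1$ the recurrence for $Q_n$ gives
\[
R_n=(x-a_n-E)Q_{n-1}+(b_+-b_{n-1})Q_{n-2}+(c_+-c_{n-2})Q_{n-3}.
\]
All three coefficients are nonnegative. By \eqref{edge}, $Q_n=\sum_{j\le n}G_{n-j}R_j$, where
\[
\sum_{n\ge0}G_nt^n=\frac1{(1-w_0t)^2(1-w_1t)}.
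\]
The $G_n$ are positive, because $|w_1|\le w_0$. Induction gives $R_n\ge0$ and $Q_n>0$. The case $x\le x_-$ follows from \eqref{sym}.
\end{proof}

\begin{lemma}\label{lem:pos}
$D_{A_n}(x)>0$ for $x\in[x_-,x_+]$.
\end{lemma}

\begin{proof}
Put $d_m=D_{A_{m+1}}(x)$, with $d_0=1$ and $d_m=0$ for $m<0$, and put $y_m=x-a_m$. The determinant $d_m$ is of Hessenberg form, and expanding it gives
\begin{equation}\label{drec}
d_{m+1}=b_{m+1}d_m+c_my_{m+1}d_{m-1}+c_mc_{m-1}d_{m-2}.
\end{equation}
This recurrence is invariant under \eqref{sym}, so we may assume that $c_-<0$. Let $F=F(b_-,c_-)$, and write
\[
w^3-Fw^2+b_-w+c_-=(w-\alpha)^2(w-\beta).
\]
Then $\alpha,\beta>0$, and
\[
F=2\alpha+\beta,\qquad b_-=\alpha^2+2\alpha\beta,\qquad c_-=-\alpha^2\beta .
\]
Define $r_m=\alpha d_m+c_md_{m-1}$ and $g_m=d_{m+1}-\alpha r_m-\alpha\beta d_m$. Substitution in \eqref{drec} gives, for $m\ge1$,
\begin{align*}
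d_m&=g_{m-1}+\alpha r_{m-1}+\alpha\beta d_{m-1},\\
r_m&=\alpha g_{m-1}+\alpha^2r_{m-1}+(c_m-c_-)d_{m-1},\\
g_m&=\alpha\beta g_{m-1}+(c_m-c_-)r_{m-1}+(b_{m+1}-b_-)d_m+K_md_{m-1},
\end{align*}
where
\[
K_m:=\beta|c_-|+c_m(y_{m+1}-2\alpha).
\]
The initial values $d_0=1$, $r_0=\alpha$ and $g_0=b_1-\alpha^2-\alpha\beta$ are positive. So all the $d_m$ are positive, provided that $K_m\ge0$ for all $m$.

By \eqref{c2} we have $y_{m+1}\le x_+-a_-\le F$, that is, $y_{m+1}-2\alpha\le\beta$. Hence $K_m\ge0$ whenever $c_m\le0$. This finishes the proof if $c_+\le0$.

Suppose that $c_+>0$. Put $\ell=a_+-a_-$ and $s=\sqrt{b_-}$. Now $E(b_+,c_+)\ge2\sqrt{b_+}\ge2s$, so \eqref{c2} gives $2\alpha+\beta\ge\ell+2s$. In particular $(2\alpha+\beta)^2\ge4(\alpha^2+2\alpha\beta)$, which means that $\beta\ge4\alpha$. It follows that $s\ge3\alpha$, and then that $\beta\ge\ell+s$. Therefore $K_m\ge0$ also when $c_m>0$, provided that
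\begin{equation}\label{alt1}
a_+-x+s\le(\ell+s)\,|c_-|/c_+ .
\end{equation}
Since $c_+>0$, the same argument can be applied after the symmetry \eqref{sym}, with \eqref{c3} in place of \eqref{c2}. It shows that all the $d_m$ are positive provided that
\begin{equation}\label{alt2}
x-a_-+s\le(\ell+s)\,c_+/|c_-| .
\end{equation}
The left-hand sides of \eqref{alt1} and \eqref{alt2} add up to $\ell+2s$. The right-hand sides add up to at least $2\ell+2s$. So one of the two inequalities holds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:four}]
Necessity follows from Lemmas~\ref{lem:RP} and~\ref{lem:nec}. The rest follows from Lemmas~\ref{lem:loc}, \ref{lem:pos} and~\ref{lem:int}.
\end{proof}

Let $\mathcal H$ be the operator on $\ell^2(\mathbb N)$ with truncations $H_n$, and let $\phi_j(z)=\langle(zI-\mathcal H)^{-1}e_j,e_1\rangle$ be its Weyl functions. Put $q_n=Q_{H_n}$, and let $q_{n,j}$ be the characteristic polynomial of $H_n$ without its first $j$ rows and columns. By Kalyagin's theorem \cite{Kal}, the fractions $q_{n,j}/q_n$ are Hermite-Pad\'e approximants of the $\phi_j$. In particular, each of their Laurent coefficients at infinity eventually equals that of $\phi_j$.

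\begin{corollary}
Let $p=2$, $\mu_2\neq\delta_0$, and assume \eqref{c1}--\eqref{c3}. Almost surely, $\phi_1$ is the Cauchy transform of a probability measure on $[x_-,x_+]$, and for $j=1,2$ the fractions $q_{n,j}/q_n$ converge locally uniformly in $\C\setminus[x_-,x_+]$ to the analytic continuation of $\phi_j$.
\end{corollary}

\begin{proof}
By Lemma~\ref{lem:int}, both $q_{n,1}/q_n$ and $q_{n,2}/q_{n,1}$ are Cauchy transforms of probability measures on $[x_-,x_+]$. The claim follows from Helly's and Montel's theorems.
\end{proof}

\section{Matrices with five diagonals}\label{sec:five}

We consider the family \eqref{family}. It is convenient to translate $S_0$ by $-2\kappa$, which does not affect (R) or (P). So the diagonal entries are $-2\kappa+\delta_n$ with $|\delta_n|\le\epsilon$. For a real sequence $v$, put
\[
(Lv)_n=v_{n+1}-\kappa v_n+v_{n-1},\qquad(\nabla v)_n=v_n-v_{n+2},\qquad g=Lv .
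\]
With a suitable numbering of the $\delta_n$, a row of the equation $(A-xI)v=0$ reads
\begin{equation}\label{eq:v}
(L^2v)_n+\eta v_n+(\delta_n-x)v_{n+1}=0 .
\end{equation}
The matrices $T_u(x)$ are the transfer matrices of this recurrence. If $A$ has order $N+1$, then $D_A(x)$ is the determinant of the system \eqref{eq:v}, $1\le n\le N$, for sequences $v$ supported in $[1,N]$.

The arithmetic of $\theta$ enters through
\begin{equation}\label{K}
K(\theta):=\max_{\varphi}\lim_{M\to\infty}\frac1M\sum_{n=1}^M|\cos(2n\theta+\varphi)| .
\end{equation}
The limit is uniform in $\varphi$. If $\theta/\pi$ is irrational, then $K=2/\pi$ by equidistribution. If $2\theta/\pi=r/q$ in lowest terms, the angles $2n\theta$ run through the multiples of $\pi/q$ modulo $\pi$, and $1/K=q\sin(\pi/2q)$. In both cases
\[
\Lambda(\theta)=\frac{\sin\theta}{K(\theta)} .
\]

\subsection{Below the threshold}

Let $v$ be a real sequence supported in $[1,N]$ that solves \eqref{eq:v} for $1\le n\le N$. Norms are taken in $\ell^2(\mathbb Z)$. We claim that
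\begin{equation}\label{energy}
\tfrac12\|\nabla g\|^2+\tfrac\eta2\|\nabla v\|^2+v_1^2+v_2^2-(2\kappa+x)v_1v_2=-\sum_{n=1}^N\delta_nv_{n+1}(\nabla v)_n .
\end{equation}
To see this, put $\mathcal E_n=(L^2v)_n+\eta v_n-xv_{n+1}$ for $n\in\mathbb Z$. The sum $\sum v_{n+1}(\nabla v)_n$ telescopes to zero, and $\langle y,\nabla y\rangle=\frac12\|\nabla y\|^2$ for every real $y\in\ell^2(\mathbb Z)$. Hence
\[
\sum_{n\in\mathbb Z}\mathcal E_n(\nabla v)_n=\tfrac12\|\nabla g\|^2+\tfrac\eta2\|\nabla v\|^2 .
\]
On the other hand, $\nabla v$ is supported in $[-1,N]$, with $(\nabla v)_{-1}=-v_1$ and $(\nabla v)_0=-v_2$. Moreover, $\mathcal E_{-1}=v_1$, $\mathcal E_0=v_2-(2\kappa+x)v_1$, and $\mathcal E_n=-\delta_nv_{n+1}$ for $1\le n\le N$. This gives \eqref{energy}.

Let $B_N(x)$ be the $N\times N$ Toeplitz matrix of the system \eqref{eq:v} with $\eta=0$ and $\delta_n\equiv0$.

\begin{lemma}\label{lem:toep}
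If $|\kappa|$ is sufficiently small, then $\sup_N\|B_N(x)^{-1}\|<\infty$ for each real $x$ with $0<|x|\le3.1$.
\end{lemma}

\begin{proof}
Let $B_N(x)v=0$. We have
\[
(\nabla g)_{-2}=-v_1,\qquad(\nabla g)_{-1}=\kappa v_1-v_2,\qquad(\nabla g)_0=(2+\kappa^2)v_1-(\kappa+x)v_2,
\]
where the last formula uses \eqref{eq:v} for $n=1$. Keeping only these three terms of $\|\nabla g\|^2$ in \eqref{energy}, we find that a certain quadratic form in $v_1,v_2$ is nonpositive. For $\kappa=0$ this form is
\[
\tfrac72v_1^2-3xv_1v_2+\tfrac12(3+x^2)v_2^2,
\]
which is positive definite for $x^2<21/2$. So the form is positive definite for $|x|\le3.1$ if $|\kappa|$ is small. Then $v_1=v_2=0$, and the recurrence gives $v=0$. Thus every $B_N(x)$ is invertible.

The symbol of $B_N(x)$ is $(t+t^{-1}-\kappa)^2-xt$. For $x\ne0$, it is real on the unit circle only at $t=\pm1$. Its values there are positive if $(2-|\kappa|)^2>3.1$. So it has no zeros on the circle and has winding number zero. By the Baxter--Gohberg--Feldman theorem \cite[Chapter 3]{BG}, the finite sections of a banded Toeplitz matrix with such a symbol have uniformly bounded inverses for all large $N$.
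\end{proof}

Conjugate an admissible matrix by $\operatorname{diag}(3^{-j/2})$, so that the superdiagonal becomes $\sqrt3$. For $\kappa=\eta=\epsilon=0$, the absolute row sums are then at most $16/(3\sqrt3)<3.08$. We choose the interval $J$ so small that, for $\theta\in J$, Lemma~\ref{lem:toep} applies, $|\kappa|<1/2$, and all eigenvalues of admissible matrices have modulus at most $3.1$ when $\eta$ and $\epsilon$ are small.

\begin{lemma}\label{lem:below}
Let $\theta\in J$, $0<\lambda<\Lambda(\theta)$ and $\epsilon=\lambda\eta$. Then {\rm(R)} holds for all small $\eta$.
\end{lemma}

\begin{proof}
It is enough to show that $D_A(x)\ne0$ for all admissible $A$ and all $x\in[-3.1,3.1]$. Indeed, the parameters $x,\delta_n$ range over a connected set. At $x=0$, $\delta_n\equiv0$, the determinant is that of a section of the positive definite operator $L^2+\eta$. So $D_A>0$ will follow, and Lemma~\ref{lem:int} will apply.

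Suppose, to the contrary, that along a sequence $\eta\to0$ there are $N$, $x\in[-3.1,3.1]$, $(\delta_n)$ and a solution $v$ as above with $\|v\|=1$. Lemma~\ref{lem:toep} excludes any nonzero limit point of $x$, so $x\to0$. Pairing \eqref{eq:v} with $v$ gives $\|Lv\|^2\le|x|+\epsilon\to0$. Eventually $|2\kappa+x|\le2$, and then \eqref{energy} implies
\begin{equation}\label{ineq}
\tfrac12\|\nabla v\|^2\le\lambda\sum_n|v_{n+1}(\nabla v)_n| .
\end{equation}

Fix $M$, and divide $\mathbb Z$ into blocks of $M$ consecutive integers. On a block and the two sites after it, compare $v$ with the solution $\tilde v_n=\varrho\cos(n\theta+\varphi)$ of $L\tilde v=0$ that has the same first two values. The difference is bounded by a constant depending on $M$ times the norm of $Lv$ on these sites. Hence the block-by-block replacement of $v$ by $\tilde v$ changes $\|v\|^2$ and both sides of \eqref{ineq} by $O_M(\|Lv\|)=o(1)$. We have
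\[
(\nabla\tilde v)_n=2\varrho\sin\theta\,\sin((n+1)\theta+\varphi),\qquad
\tilde v_{n+1}(\nabla\tilde v)_n=\varrho^2\sin\theta\,\sin(2(n+1)\theta+2\varphi).
\]
So, up to errors that are $o(M\varrho^2)$ as $M\to\infty$, uniformly in $\varphi$, the sums over a block satisfy
\[
\sum\tilde v_n^2=\tfrac12M\varrho^2,\qquad\sum(\nabla\tilde v)_n^2=2M\varrho^2\sin^2\theta,\qquad\sum|\tilde v_{n+1}(\nabla\tilde v)_n|\le M\varrho^2K(\theta)\sin\theta .
\]
Sum over the blocks, let $\eta\to0$, and then let $M\to\infty$. Inequality \eqref{ineq} becomes $2\sin^2\theta\le2\lambda K(\theta)\sin\theta$. This contradicts $\lambda<\Lambda(\theta)$.
\end{proof}

\subsection{Above the threshold}

\begin{lemma}\label{lem:above}
Let $0<\theta<\pi$, $\lambda>\Lambda(\theta)$ and $\epsilon=\lambda\eta$. Then {\rm(P)} fails for all small $\eta$.
\end{lemma}

\begin{proof}
We construct $u$, $x$ and $X$ that violate Lemma~\ref{lem:orient}. Let $\varphi$ attain the maximum in \eqref{K}, and put $s_n=\operatorname{sgn}\cos(2n\theta+\varphi)$. The Ces\`aro means $\langle s\rangle$ of $s_n$ and $\hat s$ of $s_ne^{-i(2n+1)\theta}$ exist, by periodicity or equidistribution, and $|\hat s|\ge K(\theta)$. Put
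\[
x=\eta(\cos\theta+\lambda\langle s\rangle),\qquad h=\frac{\sqrt\eta}{2\sin\theta},\qquad N=\lfloor\ell/h\rfloor,
\]
where $\ell>0$ will be chosen later. Let $u\in S$ correspond to the constant value $\delta_n=\epsilon\langle s\rangle$. Let $X$ be the product of the transfer matrices for $\delta_n=\epsilon s_n$, $1\le n\le N$.

\emph{Averaging.} We replace the state $(v_{n+2},v_{n+1},v_n,v_{n-1})\in\R^4$ by the pair $(U_n,V_n)\in\C^2$ defined by
\[
v_k=\re(U_ne^{ik\theta}),\qquad g_k=\sqrt\eta\,\re(iV_ne^{ik\theta}),\qquad k=n,n+1 .
\]
Thus $U_n=e^{-in\theta}(v_{n+1}-e^{-i\theta}v_n)/(i\sin\theta)$, and hence $U_n-U_{n-1}=e^{-in\theta}(Lv)_n/(i\sin\theta)$. The same formulas relate $i\sqrt\eta\,V_n$ to $g$. Equation \eqref{eq:v} becomes
\begin{align*}
U_n-U_{n-1}&=h\big(V_{n-1}-e^{-2in\theta}\,\overline{V}_{n-1}\big),\\
V_n-V_{n-1}&=h\big(\omega_nU_n+e^{-2in\theta}\,\overline{\omega}_n\overline{U}_n\big),
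\end{align*}
where $\omega_n=1+(\lambda(s_n-\langle s\rangle)-\cos\theta)e^{i\theta}$. So the $n$th step is a real-linear map $I+h\mathcal A_n+O(h^2)$. The maps $\mathcal A_n$ are bounded and independent of $h$, and their Ces\`aro mean is
\[
\mathcal A_\zeta(U,V):=(V,\ \omega U+\zeta\overline U),\qquad\omega=1-e^{i\theta}\cos\theta,\quad\zeta=\lambda\hat s .
\]
Note that $\re\omega>0$ and $|\omega|=\sin\theta<|\zeta|$.

As $h\to0$, the product of the first $N$ steps tends to $e^{\ell\mathcal A_\zeta}$. To see this, cut $[1,N]$ into $m$ nearly equal intervals. The product over each of them is $I+(\ell/m)\mathcal A_\zeta+O(m^{-2})+o(1)$. Now let $h\to0$ and then $m\to\infty$. The same computation applies to $T_u(x)^N$, with $\zeta=0$. Therefore, in the coordinates $(U_0,V_0)$,
\begin{equation}\label{avg}
T_u(x)^{-N}X(x)\longrightarrow e^{-\ell\mathcal A_0}e^{\ell\mathcal A_\zeta}.
\end{equation}

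\emph{The projector.} The eigenvalues of $T_u(x)$ solve $(t+t^{-1}-\kappa)^2+\eta(1-t\cos\theta)=0$. They are $t=\exp(i\theta\pm h\sqrt\omega+o(h))$ and their conjugates, where $\re\sqrt\omega>0$. So $x$ is an inner point for $u$. The solution $v_k=\re(ct^k)$ has $U_0=c+o(|c|)$ and $V_0=\pm\sqrt\omega\,c+o(|c|)$.

Let $B$ denote multiplication by $\sqrt\omega$ on $\C=\R^2$. We conclude that $\Pi$ tends to the projector $\Pi_0$ onto $\{V=BU\}$ along $\{V=-BU\}$. This projector commutes with $\mathcal A_0$. By \eqref{avg}, it now suffices to find $\ell$ such that $\det_{\Pi_0}e^{\ell\mathcal A_\zeta}<0$.

\emph{The sign.} The map $U\mapsto\omega U+\zeta\overline U$ has determinant $|\omega|^2-|\zeta|^2<0$. In a suitable real basis of $\R^2$, it is therefore $\Gamma^2$, where $\Gamma=\operatorname{diag}(\alpha,i\beta)$ and $\alpha,\beta>0$. We use $U$ as the coordinate on the range of $\Pi_0$, so that $\Pi_0(U,V)$ has the coordinate $\frac12(U+B^{-1}V)$. Solving $U''=\Gamma^2U$ with $U'(0)=BU(0)$, we find that the compression of $e^{\ell\mathcal A_\zeta}$ is
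\[
\tfrac14B^{-1}\Big[(B+\Gamma)\Gamma^{-1}e^{\ell\Gamma}(B+\Gamma)-(B-\Gamma)\Gamma^{-1}e^{-\ell\Gamma}(B-\Gamma)\Big].
\]
Each of the four exponentials $e^{\pm\alpha\ell}$, $e^{\pm i\beta\ell}$ multiplies a matrix of rank at most one. Hence, as $\ell\to\infty$,
\[
{\det}_{\Pi_0}e^{\ell\mathcal A_\zeta}=2e^{\alpha\ell}\re(Ce^{i\beta\ell})+O(1),\qquad C=\frac{\det(B+\Gamma)^2}{16\det B\,\det\Gamma}.
\]
The entries of $B$ are real, and $\det(B+\Gamma)=(B_{11}+\alpha)(B_{22}+i\beta)-B_{12}B_{21}$. If this vanished, we would have $B_{11}=-\alpha$ and $B_{12}B_{21}=0$, so $-\alpha$ would be an eigenvalue of $B$. But the eigenvalues of $B$ have positive real part. Thus $C\ne0$, and the determinant is negative for a suitable large $\ell$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:five}]
If (R) holds for some $\epsilon$, it holds for every smaller one. So the theorem follows from Lemmas~\ref{lem:below}, \ref{lem:above} and~\ref{lem:RP}.
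\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:semi}]
The functions $E$ and $F$ are semialgebraic, which settles the case $p\le2$. Suppose that the set were semialgebraic for some $p\ge3$. Intersect it with the family \eqref{family}, taking $S_k=\{0\}$ for $k>3$. By the Tarski--Seidenberg theorem, $\lim_{\eta\to0+}\epsilon_c/\eta$ would be a semialgebraic function of $\kappa$ on an interval, and so would have finitely many discontinuities \cite{BCR}. But $q\sin(\pi/2q)<\pi/2$, so $\Lambda$ is discontinuous at every rational multiple of $\pi$ in $J$.
\end{proof}

\section{The limiting eigenvalue distribution}\label{sec:rand}

In this section $p$ is arbitrary and $\int|t|^{-s}d\mu_p<\infty$ for some $s>0$. Let $P_n(z)=T_{u^{(n)}}(z)\cdots T_{u^{(1)}}(z)$, where the $u^{(j)}$ are independent with law $\mu_0\times\dots\times\mu_p$. By \eqref{QX}, we may identify $Q_{H_n}$ with $e_1^TP_ne_1$. Let $\gamma_1(z)\ge\gamma_2(z)$ be the two largest Lyapunov exponents of $P_n(z)$. The functions $\gamma_1$ and $\gamma_1+\gamma_2$ are subharmonic, since they are the decreasing limits of $2^{-k}\E\log\|P_{2^k}\|$ and $2^{-k}\E\log\|{\wedge^2}P_{2^k}\|$.

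Locally uniformly in $z$, we have $\|T_u(z)\|\le C$ and $\|T_u(z)^{-1}\|\le C/|u_p|$. So the factors have a finite exponential moment, in the sense of \cite{BQ}. We use two standard facts about products of i.i.d.\ invertible complex matrices with such a moment \cite[Chapters 4, 10, 14]{BQ}.
\begin{itemize}
\item[(F1)] If the semigroup generated by the support is irreducible, then $n^{-1}\E\log\|P_nv\|\to\gamma_1$ uniformly over unit vectors $v$.
\item[(F2)] If it is strongly irreducible and contains a matrix with a simple dominant eigenvalue, then $\gamma_1>\gamma_2$, and $n^{-1}\log|e_1^TP_ne_1|\to\gamma_1$ almost surely.
\end{itemize}

\begin{lemma}\label{lem:thou}
Almost surely, $\sigma_n\to\nu:=\frac1{2\pi}\Delta\gamma_1$ weakly. If $S$ is not a single point, then the semigroup is strongly irreducible for $z$ outside a countable set $Z$, and $\gamma_1>\gamma_2$ almost everywhere.
\end{lemma}

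\begin{proof}
Let $u\in S$ with $u_p\ne0$. The ratio of two different eigenvalues of $T_u(z)$ is not constant on any open set, because the identity $f_u(\zeta w)=f_u(w)$ forces $\zeta=1$. So the eigenvalues have distinct moduli for almost every $z$. Also, outside a countable set of $z$, every power of $T_u(z)$ has simple spectrum.

If $S=\{u\}$, then \eqref{proj} gives $Q_{H_n}=\sum_jw_j^{n+p}/\chi_u'(w_j)$. Hence $n^{-1}\log|Q_{H_n}|\to\log\rho(T_u)=\gamma_1$ almost everywhere.

Otherwise, take a second point $u'\in S$ with $u_p'\ne0$. Outside a countable set $Z$, all powers of $T=T_u(z)$ and $T'=T_{u'}(z)$ have simple spectrum, and $T,T'$ have no common eigenvalue. Let $z\notin Z$. Each member $V$ of a finite invariant family of subspaces is invariant under a power of $T$ and a power of $T'$, and hence under $T$ and $T'$. We conclude as for hypergeometric groups \cite{BeH}. The range of $T-T'$ is spanned by $e_1$, which is a cyclic vector for $T$. So either $V$ is the whole space, or $T=T'$ on $V$, in which case $V=0$. This proves strong irreducibility, and (F2) applies for almost every $z$.

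In both cases Fubini's theorem shows that, almost surely, $n^{-1}\log|Q_{H_n}|\to\gamma_1$ almost everywhere. These functions are logarithmic potentials of probability measures on a fixed disk, so they are bounded in $L^2_{\rm loc}$. Hence they converge in $L^1_{\rm loc}$, and we may take Laplacians.
\end{proof}

The next lemma is modeled on the work of Deroin and Dujardin \cite{DD}, who related harmonicity of the Lyapunov exponent to stability for families of M\"obius groups. Its first step is the contraction argument of Le Page \cite{LeP}.

\begin{lemma}\label{lem:nuP}
If $\nu(\R)=1$, then {\rm(P)} holds.
\end{lemma}

\begin{proof}
By hypothesis, $\gamma_1$ is harmonic in $\C\setminus\R$. If $S=\{u\}$, this is (P). So assume that $S$ is not a single point. The function $\gamma_1-\gamma_2=2\gamma_1-(\gamma_1+\gamma_2)$ is superharmonic and nonnegative in $\C\setminus\R$, and positive almost everywhere. Hence it is positive everywhere in $\C\setminus\R$. Fix a non-real point $z_0\notin Z$, and put $L_n(z)=\E\log\|P_n(z)\|$.

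\emph{Step 1.} We show that there are a closed disk $\mathcal D\subset\C\setminus\R$ centered at $z_0$ and a constant $C$ such that, for all $z\in\mathcal D$, all $n$ and all fixed matrices $Y$,
\begin{equation}\label{quasi}
\min\big\{\E\log\|P_nY\|,\ \E\log\|YP_n\|\big\}\ge L_n+\log\|Y\|-C .
\end{equation}
Define
\[
k_n(z)=\sup_{\|v\|=1}\E\left(\frac{\|{\wedge^2}P_n\|}{\|P_nv\|^2}\right)^{t}.
\]
This sequence is submultiplicative. By (F1) and $\gamma_2<\gamma_1$, for some $n$ the logarithm of the quotient has negative expectation at $z_0$, uniformly in $v$. Hence $k_n(z_0)<1$ for this $n$ and a small $t>0$. By dominated convergence, $k_n$ is continuous in $z$. So $k_m$ decays geometrically in $m$, uniformly on a small disk $\mathcal D$.

Let $\operatorname{dist}(v,v')=\|v\wedge v'\|/(\|v\|\|v'\|)$. By the Cauchy--Schwarz inequality,
\[
\E\operatorname{dist}(P_mv,P_mv')^t\le k_m .
\]
For small $t$, the function $\Phi(v)=\E\log(\|P_1v\|/\|v\|)$ is H\"older continuous of order $t$ for this distance, uniformly on $\mathcal D$. For a unit vector $v$ we have $\E\log\|P_nv\|=\sum_{m<n}\E\Phi(P_mv)$. It follows that $|\E\log\|P_nv\|-\E\log\|P_nv'\||$ is bounded over all unit vectors $v,v'$, all $n$ and all $z\in\mathcal D$. Averaging $v'$ over the unit sphere gives $\E\log\|P_nv\|\ge L_n-C$. This implies the first bound in \eqref{quasi}. The second follows by applying the same argument to the transposed matrices.

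\emph{Step 2.} Fix a smooth function $\psi\ge0$ supported in $\mathcal D$, with $\psi(z_0)>0$. For an admissible product $X$, put
\[
m(X)=\int\log\|X(z)\|\,\Delta\psi(z)\,dA(z),
\]
where $dA$ is area measure. By subharmonicity, $m(X)\ge0$. From \eqref{quasi} we get $L_{n+n'}\ge L_n+L_{n'}-C$, so $0\le L_n-n\gamma_1\le C$ on $\mathcal D$. Since $\gamma_1$ is harmonic there,
\begin{equation}\label{mean}
\E\,m(P_n)\le C_1:=C\|\Delta\psi\|_{L^1}.
\end{equation}

We claim that $m(X)\le6C_1$ for every invertible admissible product $X$. Suppose that $X$ has $N$ factors and $m(X)>M>0$. By continuity, $q:=\mathbb P(m(P_N)>M)$ is positive. Split $P_{kN}$ into $k$ blocks of $N$ factors, and let $I_j$ be the indicator of the event that the $j$th block $Y$ satisfies $m(Y)>M$. Write $P_{kN}=P'YP''$. The function
\[
\log\|P'\|+\log\|Y\|+\log\|P''\|-\log\|P_{kN}\|
\]
is nonnegative. By \eqref{quasi}, its conditional expectation given $Y$ is at most $2C$ on $\mathcal D$. Since $m(P')\ge0$ and $m(P'')\ge0$, Markov's inequality gives
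\[
\mathbb P\big(m(P_{kN})\le M/2\ \big|\ I_j=1\big)\le4C_1/M .
\]
Average this over $j$. Since $(kq)^{-1}\sum_jI_j\to1$ in $L^1$, we obtain
\[
\limsup_{k\to\infty}\mathbb P\big(m(P_{kN})\le M/2\big)\le4C_1/M .
\]
By \eqref{mean}, the complementary event has probability at most $2C_1/M$. Thus $M\le6C_1$, which proves the claim.

\emph{Step 3.} Apply the claim to $X^j$, divide by $j$, and let $j\to\infty$. We get $\int\log\rho(X)\,\Delta\psi\,dA=0$, so $\log\rho(X)$ is harmonic near $z_0$. Its Riesz measure in $\C\setminus\R$ is therefore carried by the countable set $Z$. This measure has no atoms, since $\log\rho(X)$ is finite. So it vanishes in $\C\setminus\R$.

Finally, $\mu_p(\{0\})=0$, so every admissible product is a limit of invertible ones. Its spectral radius is nonzero near infinity, and Harnack's theorem extends the conclusion to it.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:limit}]
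The limit exists by Lemma~\ref{lem:thou}. In (i), the conditions \eqref{c1}--\eqref{c3} imply (R), and hence $\nu(\R)=1$. The converse follows from Lemmas~\ref{lem:nuP} and~\ref{lem:nec}. Part (ii) follows from Lemmas~\ref{lem:nuP} and~\ref{lem:above}.
\end{proof}

\end{document}
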